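# STOCHASTIC CONVEX PROGRAMMING: THE COMPLEXITY OF DUAL ATTAINMENT

Claude

*Autonomous unpublished manuscript*

The existence of optimal $\mathscr L^1$ multipliers is studied for strictly feasible two-stage stochastic convex programs with bounded decision sets and $n$ first-stage variables. It is characterized by a test involving at most $n+1$ reductions. For linear programs with countably many scenarios, the cost vectors for which such multipliers exist form a Borel set, whose class in the worst case is $n/2+O(1)$. For the same programs, $n/2+O(1)$ iterated limits suffice, and in the worst case are needed, to produce the multipliers. For linear programs with geometric random variables and exponential-rational coefficients, deciding their existence is equivalent to deciding first-order arithmetic. If the recourse extends over an infinite horizon, or is divided between two differently informed agents, the set of cost vectors need not be Borel.

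**1. Introduction.** This paper concerns the two-stage model of Rockafellar and Wets [17]–[20], with a vector $c\in R^n$ inserted in the first-stage cost. The problem $\mathbf P(c)$ is to minimize

$$f_{10}(x_1)-c\cdot x_1+\int_S f_{20}(s,x_1,x_2(s))\,\sigma(ds)\tag{1.1}$$

over $x_1\in C_1\subset R^n$ and measurable $x_2:S\to C_2\subset R^{n_2}$, subject to

$$f_{1i}(x_1)\le0\ \ (1\le i\le m_1),\qquad f_{2i}(s,x_1,x_2(s))\le 0\ \text{ a.s.}\ \ (1\le i\le m_2).\tag{1.2}$$

The probability space $(S,\Sigma,\sigma)$ is taken complete. All the functions are finite and convex in the decision variables. As a function of $s$, $f_{20}$ is summable, while the other $f_{2i}$ are measurable and bounded. We assume throughout that $C_1$ and $C_2$ are *compact* and convex, and that the constraints are *strictly feasible*: some $\hat x$ satisfies (1.2) with right sides $-\epsilon<0$.

Set $L_1=f_{10}+\sum y_{1i}f_{1i}$ and $L_2=f_{20}+\sum y_{2i}f_{2i}$. The dual problem $\mathbf D(c)$ is to maximize

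$$g_c(y)=\inf\Big\{L_1(x_1,y_1)-c\cdot x_1+\int_S L_2(s,x_1,x_2(s),y_2(s))\,\sigma(ds)\ \Big|\ x_1\in C_1,\ x_2(s)\in C_2\Big\}\tag{1.3}$$

over nonnegative $y\in R^{m_1}\times\mathscr L^1_{m_2}$. By [18], $\min\mathbf P(c)=\sup\mathbf D(c)$. This common value, denoted by $\phi(c)$, is Lipschitzian in $c$.

In [19], Rockafellar and Wets singled out attainment of the supremum as the central question, and asked for a verifiable condition assuring it in an individual case. They proved that attainment always holds once singular functionals in $(\mathscr L^\infty)^*$ are admitted. In [20] they showed that relatively complete recourse makes these functionals unnecessary. Sufficient conditions have since been developed for general multistage models [15], for decisions in Banach spaces [4], and for teams [3]. They leave open what it takes to recognize exactly the problems in which singular multipliers can be avoided.

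Our aim is to answer that question. An exact test is given in §2. It is recursive, and its depth may grow with $n$. The main theorem shows that the growth belongs to the problem itself. For linear programs with countably many scenarios, the number of alternating countable quantifiers needed to describe the *attainment set*

$$\mathscr A=\{c\in R^n\mid \mathbf D(c)\text{ has a solution}\}\tag{1.4}$$

is, in the worst case, $n/2$ up to an additive constant. The same number of iterated limits is needed to obtain the multipliers, even when they are unique. The lower bounds use one recourse variable and three constraints, and they concern cost vectors for which $x=0$ is optimal with value $0$. In §5 we also identify the corresponding decision problem with first-order arithmetic. In §6 we exhibit a time-invariant linear program over an infinite horizon, specified by finitely many rational numbers, for which no Borel criterion exists at all.

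The complexity results of [2], [5] concern the cost of computing optimal values, and are of a different kind. The nearest precedent known to us is Kaufman's theorem [10] that the norm-attaining functionals on a suitably normed Banach space can form a non-Borel set. The test in §2 adapts the lexicographic arguments of Olech [14] and the facial reduction of Borwein and Wolkowicz [1]. Counting iterated limits is the idea behind Hansen's solvability complexity index [6]. In §6 we use the simulation of Turing machines by affine maps [12] and the recurrence problem of [7].

**2. Supporting sets and a test for attainment.** For $s\in S$, let $\Gamma(s)$ consist of the pairs $(p,\beta)\in R^n\times R$ such that, for some $y_2\ge0$,

$$L_2(s,x_1,x_2,y_2)\ge p\cdot x_1+\beta\quad\text{for all }(x_1,x_2)\in R^n\times C_2 .\tag{2.1}$$

Adjoin to $S$ an atom $*$ of mass one. Let $\Gamma(*)$ consist of the pairs such that, for some $y_1\ge0$, one has $L_1(x_1,y_1)\ge p\cdot x_1+\beta$ on $C_1$. These sets are convex.

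We write $\|\cdot\|$ for the sum of the absolute values of the coordinates. Evaluation of (2.1) at $\hat x$ gives

$$\epsilon\|y_2\|\le f_{20}(s,\hat x_1,\hat x_2(s))-p\cdot\hat x_1-\beta\quad\text{a.s.},\tag{2.2}$$

and there is a similar bound at $*$. Hence $\Gamma$ has closed values. It is measurable, since (2.1) need only be imposed on a countable dense set. Denote by $\int\Gamma$ the set of integrals of its summable selections over $S\cup\{*\}$.

PROPOSITION 1. *One has $c\in\mathscr A$ if and only if $(c,\phi(c))\in\int\Gamma$.*

*Proof.* Given a selection with this integral, choose for each $s$ the corresponding multiplier of least Euclidean norm. The resulting $y$ is measurable, and it is summable by (2.2). Integration of the defining inequalities gives $g_c(y)\ge\phi(c)$.

Conversely, let $\bar y$ solve $\mathbf D(c)$ and let $\bar x$ solve $\mathbf P(c)$. Then $(\bar x,\bar y)$ is a saddle-point. By the Kuhn-Tucker theorem of [17], recalled in [19, §5], there is $p\in\mathscr L^1_n$ with two properties. For almost every $s$, the function $L_2(s,x_1,x_2,\bar y_2(s))-p(s)\cdot x_1$ is minimized over $R^n\times C_2$ at $(\bar x_1,\bar x_2(s))$. Also, $L_1(x_1,\bar y_1)-p(*)\cdot x_1$ is minimized over $C_1$ at $\bar x_1$, where $p(*)=c-\int_Sp\,d\sigma$. Let $\beta(s)$ and $\beta(*)$ be the minimum values. Then $(p,\beta)$ is a summable selection with integral $(c,\phi(c))$. ∎

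Put $z=(c,\phi(c))$ and $\Gamma_0=\Gamma$. Given $\Gamma_j$, proceed as follows.

(a) If $\Gamma_j$ has no summable selection, answer *no*. Otherwise set $h_j(\theta)=\int\sup\{\theta\cdot q\mid q\in\Gamma_j(s)\}\,\sigma(ds)$, and answer *no* if $h_j(\theta)<\theta\cdot z$ for some $\theta$.

(b) Otherwise let $N_j=\{\theta\mid h_j(\theta)=\theta\cdot z\}$. If $N_j=-N_j$, answer *yes*.

(c) Otherwise make a *reduction*: choose any $\theta\in N_j\setminus(-N_j)$, and let $\Gamma_{j+1}(s)$ be the set, possibly empty, on which $\theta\cdot q$ attains its maximum over $\Gamma_j(s)$.

THEOREM 1. *The test stops after at most $n+1$ reductions. Its answer is yes if and only if $\mathbf D(c)$ has a solution.*

*Proof.* The set $Z_j=\int\Gamma_j$ is convex. If it is nonempty, its support function is $h_j$ [21, Theorem 14.60]. Thus (a) answers no exactly when $z\notin\operatorname{cl}Z_j$, and (b) answers yes exactly when $z\in\operatorname{ri}Z_j$ [16, Theorem 13.1].

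In (c), a summable selection $q$ of $\Gamma_j$ satisfies $\theta\cdot\int q=\theta\cdot z$ if and only if it is a selection of $\Gamma_{j+1}$. So $Z_{j+1}$ is the intersection of $Z_j$ with a hyperplane which contains $z$ but does not contain $Z_j$. Membership of $z$ is preserved and the dimension falls. Now apply Proposition 1. ∎

**3. Perturbations of the cost and their complexity.** We now let $c$ vary. The Borel class $\mathbf\Sigma^0_1$ consists of the open sets, $\mathbf\Pi^0_m$ of the complements of $\mathbf\Sigma^0_m$ sets, and $\mathbf\Sigma^0_{m+1}$ of the countable unions of $\mathbf\Pi^0_m$ sets. A real function is of *Baire class* $0$ if it is continuous, and of class $m+1$ if it is the pointwise limit of a sequence of functions of class $m$. On a metric space, a function is of class $m$ exactly when the inverse images of open sets are in $\mathbf\Sigma^0_{m+1}$ [11, §24].

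Subsets of $N=\{0,1,\dots\}$ are identified with binary sequences $\alpha\in2^N$. The *jump* $\alpha'$ is the set of $e$ such that the $e$th Turing machine with oracle $\alpha$ halts on input $e$. Its $m$th iterate is $\alpha^{(m)}$. The effective classes, defined by $m$ alternating number quantifiers over a computable relation, are written $\Sigma^0_m$ and $\Pi^0_m$. We use three standard facts [13], [22], [8].

(F1) (Post's theorem.) For $r\ge1$, a property of $\alpha$ is $\Pi^0_{m+r}$ if and only if it can be written as a $\Pi^0_r$ property of $\alpha^{(m)}$. The translation is effective, and the same holds for $\Sigma$. For $m\ge1$, every $\Sigma^0_m$ subset of $2^N$ has the form $\{\alpha\mid e\in\alpha^{(m)}\}$.

(F2) For each $m\ge1$, some $\Pi^0_m$ subset of $2^N$ is not in $\mathbf\Sigma^0_m$.

(F3) (Low basis theorem.) If a nonempty compact subset of $R^d$ has as its complement a union of rational balls enumerable from $Y$, then it contains a point $\theta$ such that $(\theta\oplus Y)'$ is computable from $Y'$. Here $\theta$ stands for a suitable sequence of rational approximations, and $\oplus$ joins two oracles.

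Let $F$ be a countable subfield of $R$. We say that $Y$ *presents* $F$ if it computes the field operations and the order in some enumeration of $F$. Polyhedra defined over $F$ are then finite objects, on which linear algebra and linear programming are computable from $Y$.

PROPOSITION 2. *Suppose $Y$ presents $F$ and computes a point $z\in R^d$ and a sequence of polyhedra $G_s\subset R^d$ defined over $F$. If $z$ is the sum of an absolutely convergent series $\sum q_s$ with $q_s\in G_s$, then some such sequence $(q_s)$ is computable from $Y^{(\lfloor d/2\rfloor+1)}$.*

*Proof.* We carry out reductions as in Theorem 1. At stage $j$ we have faces $G_s^j$ of the $G_s$, and an oracle $Y_j$ which computes $Y$ and the sequence of these faces. The point $z$ belongs to the set $Z_j$ of absolutely convergent sums from the $G^j_s$. Initially $G_s^0=G_s$ and $Y_0=Y$. No uniformity is claimed, so finitely many elements of $F$ may be supplied to each computation.

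Let $p_s\in F^d$ be the point of $G_s^j$ nearest the origin. The series $b=\sum p_s$ converges absolutely, and $b$ is computable from $Y_j'$. The increasing union

$$U_j=\bigcup_m\ \sum_{s\le m}(G^j_s-p_s)\tag{3.1}$$

is convex and dense in $Z_j-b$. Its linear span $V_j$ has a basis in $F^d$.

If $z\in\operatorname{ri}Z_j$, then $z-b\in U_j$. We can take $q_s=p_s$ for all but finitely many $s$. The remaining terms solve a finite linear system, whose solution of least norm is piecewise affine in $z-b$ with coefficients in $F$. Thus $(q_s)$ is computable from $Y_j'$, and we stop.

Otherwise consider the unit vectors $\theta\in V_j$ satisfying

$$\theta\cdot q\le\theta\cdot(z-b)\quad\text{for all }q\in U_j\cap F^d.\tag{3.2}$$

These are the unit normals to $Z_j$ at $z$ which lie in $V_j$. They form a nonempty compact set to which (F3) applies with oracle $Y_j'$. Choose $\theta$ in it so that $(\theta\oplus Y_j')'$ is computable from $Y_j''$. Let $G^{j+1}_s$ be the face of $G_s^j$ maximizing $\theta$. Every representation of $z$ from the $G^j_s$ uses these faces, so $z\in Z_{j+1}$. Moreover $V_{j+1}\subset V_j\cap\theta^\perp$.

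If the dimension falls by one, $\theta$ spans $V_j\cap V_{j+1}^\perp$. It is then a positive multiple of a vector in $F^d$, and we may take $Y_{j+1}=Y_j$.

If the dimension falls by two or more, take $Y_{j+1}=\theta\oplus Y_j'$. To see that this computes the new faces, write $G^j_s$ as the sum of a cone and the convex hull of finitely many points $a_i\in F^d$. Search for an $i$ such that, for every $l$,

$$a_l-a_i\in V_{j+1}\quad\text{or}\quad\theta\cdot(a_l-a_i)<0 .$$

This condition can be confirmed in finitely many steps when it holds, and it holds exactly for the maximizing $a_i$. Then $G_s^{j+1}=G^j_s\cap(a_i+V_{j+1})$.

The second case occurs at most $\lfloor d/2\rfloor$ times, and each occurrence raises $Y_j'$ by at most one jump. Since $Y_0'=Y'$, the assertion follows. ∎

**4. Programs which iterate the jump.** We next show that two dimensions really can be made to yield one jump.

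Let $S$ be countable, with probabilities $\sigma_s>0$. Suppose three points $a_{s1},a_{s2},a_{s3}\in R^d$ are given for each $s$, and put $\nu_{si}=\|a_{si}\|+\sigma_s$. Consider the problem of minimizing

$$Mu-c\cdot x+\sum_s\sigma_sx_2(s)\tag{4.1}$$

over $(u,x)\in[0,1]\times[-1,1]^d$ and $x_2(s)\in[-1,1]$, subject to

$$\frac{a_{si}\cdot x-\sigma_sx_2(s)}{\nu_{si}}-u\le0,\qquad i=1,2,3.\tag{4.2}$$

This is a problem of the kind in §1, with $n=d+1$ and with $c$ identified with $(0,c)$. The coefficients are bounded, and $u=1$, $x=0$, $x_2=0$ is strictly feasible.

In the variables $t_{si}=\sigma_sy_{2i}(s)/\nu_{si}\ge0$, the $\mathscr L^1$ norm of $y$ is $\sum t_{si}\nu_{si}$. Minimizing the Lagrangian over the boxes gives

$$g_c(y)=-\Big(\sum_{s,i}t_{si}\nu_{si}-M\Big)^+-\Big\|\sum_{s,i}t_{si}a_{si}-c\Big\|-\sum_s\sigma_s\Big|1-\sum_it_{si}\Big|.\tag{4.3}$$

PROPOSITION 3. *Let $k\ge1$, $d=2k+1$ and $M=21k$. From the definition of a $\Pi^0_{k+1}$ set $Q\subset2^N$ one can effectively construct a computable family of rational points $a_{si}$, and a continuous map $c:2^N\to R^d$ with $c(\emptyset)$ rational, having the following properties. For any weights $\sigma_s>0$ with $\sum\sigma_s\le1$, and for $c=c(\alpha)$:*

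(a) *the supremum of (4.3) is $0$;*

(b) *it is attained if and only if $\alpha\in Q$;*

(c) *in that case the maximizer is unique, and each digit of $\alpha^{(k-1)}$ is a fixed finite linear combination of its coordinates.*

*Proof.* We first encode sequences by points of the plane. Let $\tau(\alpha)=\sum_{i\ge0}2\alpha_i3^{-i-1}$. For a binary string $v$ of length $|v|=m$, let $\tau_v$ be the corresponding finite sum, and set

$$l_v=4^{-m}\big(\tau_v-\tfrac12 3^{-m},\,-1\big),\qquad r_v=4^{-m}\big(-\tau_v-\tfrac32 3^{-m},\,1\big).\tag{4.4}$$

Write $\alpha|m$ for the first $m$ digits of $\alpha$, and $v\prec\alpha$ if $v=\alpha|m$. Define $q_v(\alpha)$ to be $l_v$, $0$ or $r_v$ according as $\alpha|m$ precedes, equals or follows $v$ lexicographically. In these three cases one has, respectively,

$$\tau(\alpha)\le\tau_v-3^{-m},\qquad \tau_v\le\tau(\alpha)\le\tau_v+3^{-m},\qquad\tau(\alpha)\ge\tau_v+2\cdot3^{-m}.$$

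With $\theta(\alpha)=(1,\tau(\alpha))$, it follows that

$$q_v(\alpha)\text{ is the unique maximizer of }\theta(\alpha)\cdot q\text{ over }\{l_v,0,r_v\}.\tag{4.5}$$

Put $T_m(\alpha)=\sum_{|v|\le m}q_v(\alpha)$ and $T=\lim T_m$. Since $\|q_v\|\le3\cdot4^{-|v|}$, we have

$$\|T_m(\alpha)-T_{m-1}(\alpha)\|\le3\cdot2^{-m},\qquad \|T_m(\alpha)-T_m(\beta)\|\le6\cdot2^{-i}\ \text{ if }\alpha|i=\beta|i.\tag{4.6}$$

In particular $T$ is continuous.

Next we express $T(\alpha')$ as a series along $\alpha$. Let $J_v$ be the set of $e<|v|$ such that the $e$th machine halts on input $e$ within $|v|$ steps, consulting only digits of $v$. The sets $J_{\alpha|m}$ increase to $\alpha'$. Let $w_v=0$ for the empty string. For $|v|=m\ge1$ let

$$w_v=T_m(J_v)-T_{m-1}(J_{v|(m-1)}).$$

Along $\alpha$, charge each change of $J_{\alpha|m}$ to the least digit which changes. No digit is charged twice, so (4.6) gives

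$$\sum_{v\prec\alpha}\|w_v\|\le15,\qquad\sum_{v\prec\alpha}w_v=T(\alpha').\tag{4.7}$$

By (F1), membership of $\alpha$ in $Q$ is a $\Pi^0_2$ property of $\alpha^{(k-1)}$. There is therefore a computable set $B$ of strings such that $\alpha\in Q$ if and only if infinitely many initial segments of $\alpha^{(k-1)}$ lie in $B$. Put $e_v=2^{-i}$ if $v\in B$ and exactly $i$ initial segments of $v$, including $v$, lie in $B$. Put $e_v=0$ if $v\notin B$. Then

$$\delta(\alpha)=1-\sum_{v\prec\alpha^{(k-1)}}e_v\tag{4.8}$$

lies in $[0,1]$ and vanishes exactly on $Q$.

Regard $R^d$ as $(R^2)^k\times R$. Let $I_j$ be the injection of the $j$th plane, and let $\omega$ be the last unit vector. The scenarios and their triples of points are as follows.

| Scenario | Points |
|---|---|
| $(j,v)$, $1\le j<k$ | $I_jl_v,\quad -I_{j+1}w_v,\quad I_jr_v$ |
| $(k,v)$ | $I_kl_v,\quad e_v\omega,\quad I_kr_v$ |
| $m\in N$ (auxiliary) | $0,\quad I_k(-2^{-m},0),\quad I_k(-2^{-m},0)+\omega$ |

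Let

$$c(\alpha)=I_1T(\alpha)+\omega .\tag{4.9}$$

The identity $\sum_{|v|=m}\tau_v=2^{m-1}(1-3^{-m})$ shows that $T(\emptyset)$ is a finite combination of rational geometric series. Hence $c(\emptyset)$ is rational.

Define $\bar t$ by putting unit weight on one point of each scenario. In scenario $(j,v)$ choose the point whose $j$th planar component is $q_v(\alpha^{(j-1)})$. This is the middle point exactly when $v\prec\alpha^{(j-1)}$. In each auxiliary scenario choose $0$. By (4.7) and (4.8),

$$\sum\bar t_{si}a_{si}=c(\alpha)-\delta(\alpha)\omega,\qquad\sum\bar t_{si}\nu_{si}\le6k+15(k-1)+2\le M-2.\tag{4.10}$$

In the $m$th auxiliary scenario, move weight $\delta(\alpha)$ from the first point to the third. The value of (4.3) becomes $-\delta(\alpha)2^{-m}$. This proves (a), and it proves attainment when $\alpha\in Q$.

Conversely, suppose (4.3) vanishes at $t$. Each $(t_{s1},t_{s2},t_{s3})$ is then a probability vector, and $\sum t_{si}a_{si}=c(\alpha)$ with absolute convergence. We prove $t=\bar t$ by induction on the plane, grouping the auxiliary scenarios with plane $k$.

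Suppose $t$ agrees with $\bar t$ in the scenarios of the planes before $j$. The $j$th planar components contributed by the scenarios of plane $j$ must sum to $T(\alpha^{(j-1)})$. For $j=1$ this is (4.9), and for $j>1$ it follows from (4.7). Take the inner product with $\theta(\alpha^{(j-1)})$. By (4.5), scenario $(j,v)$ contributes at most $\theta(\alpha^{(j-1)})\cdot q_v(\alpha^{(j-1)})$. An auxiliary scenario contributes at most $0$. In each case equality requires agreement with $\bar t$. These upper bounds add up to exactly the required total, so all of them are attained.

Thus $t=\bar t$, and (4.10) gives $\delta(\alpha)=0$. Finally, digit $i$ of $\alpha^{(k-1)}$ is the sum of $t_{(k,v),2}$ over the strings $v$ of length $i+1$ which end in $1$. ∎

**5. Main results on attainment.** Call $\mathbf P$ *linear and discrete* if $C_1$ and $C_2$ are polytopes, all the functions are affine in the decision variables, and $S$ consists of countably many points of positive probability. Strict feasibility remains in force. A multiplier $y$ then has countably many real coordinates.

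THEOREM 2. (a) *If $\mathbf P$ is linear and discrete, then $\mathscr A\in\mathbf\Sigma^0_{\lceil n/2\rceil+5}$. Moreover, solutions $y(c)$ of $\mathbf D(c)$ can be chosen so that every coordinate is of Baire class $\lceil n/2\rceil+4$ on $\mathscr A$.*

(b) *For every $n\ge4$ there is a linear and discrete $\mathbf P$, with computable rational data and $n_2=1$, $m_1=0$, $m_2=3$, such that $\mathscr A\notin\mathbf\Sigma^0_{\lfloor n/2\rfloor}$.*

(c) *For every $n\ge6$ there are a problem of the form described in* (b) *and a compact set $K$ with the following properties. For $c\in K$, the decision $x=0$ is optimal with value $0$, and $\mathbf D(c)$ has a unique solution $y(c)$. Some coordinate of $y(c)$ is not of Baire class $\lfloor n/2\rfloor-3$ on $K$.*

*Proof.* (a) Let $F$ be the field generated by the coefficients, the probabilities, and the coordinates of the vertices of $C_1$ and $C_2$. The sets $\sigma_s\Gamma(s)$ and $\Gamma(*)$ are polyhedra over $F$ in $R^{n+1}$; enumerate them as $G_s$. Fix an oracle $X$ which presents $F$, computes these polyhedra, and computes $\phi$ at rational points. Let $Y(c)$ be the join of $X$ with the integer parts and binary digits of the coordinates of $c$. Since $\phi$ is Lipschitzian, $z=(c,\phi(c))$ is uniformly computable from $Y(c)$.

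Put $m=\lceil n/2\rceil+1$. Call a pair of integers $(e,b)$ *valid* if machine $e$, with oracle $Y(c)^{(m)}$, computes a sequence of vectors $q_s$ such that

$$q_s\in G_s,\qquad\sum\|q_s\|\le b,\qquad\liminf_{l\to\infty}\Big\|\sum_{s\le l}q_s-z\Big\|=0.\tag{5.1}$$

By Propositions 1 and 2, $c\in\mathscr A$ if and only if some pair is valid. Validity is a $\Pi^0_2$ property of $Y(c)^{(m)}$, hence a $\Pi^0_{m+2}$ property of $Y(c)$. Under $c\mapsto Y(c)$, inverse images of open sets are in $\mathbf\Sigma^0_2$. Consequently $\mathscr A\in\mathbf\Sigma^0_{m+4}$.

For $c\in\mathscr A$, use the first valid pair in a fixed enumeration. The set on which a given pair is first is in $\mathbf\Sigma^0_{m+4}$. So is its subset on which the output $q_s$ lies in a given open set. Each $q_s$ is therefore $\mathbf\Sigma^0_{m+4}$-measurable on $\mathscr A$. The least-norm multiplier in the proof of Proposition 1 is a continuous, piecewise affine function of $q_s$. Its coordinates are thus of Baire class $m+3$.

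(b) Let $k=\lfloor n/2\rfloor-1$, adding one idle first-stage variable if $n$ is odd. Enumerate the scenarios of Proposition 3 and take $\sigma_s=2^{-s-1}$. By (F2), choose $Q$ in $\Pi^0_{k+1}$ but not in $\mathbf\Sigma^0_{k+1}$. It is the inverse image of $\mathscr A$ under the continuous map (4.9), so $\mathscr A\notin\mathbf\Sigma^0_{k+1}$.

(c) With the same $k$, take $Q=2^N$ and $K=c(2^N)$. The zero decision is feasible with cost $0$, so it is optimal by Proposition 3(a). If every coordinate of $y(c)$ were of class $k-2$, the same would be true of every digit of $\alpha^{(k-1)}$. Each set $\{\alpha\mid e\notin\alpha^{(k-1)}\}$ would then be in $\mathbf\Sigma^0_{k-1}$. This contradicts (F1) and (F2). ∎

Theorem 1 of [19] identifies the solutions of the extended dual with the weak** limits of generalized maximizing sequences for $\mathbf D$. One might hope to construct maximizing sequences which find a summable solution whenever there is one. Part (c) rules out every continuous construction.

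COROLLARY. *There is a strictly feasible linear and discrete problem with eight first-stage variables for which no sequence $y^j(c)$, with coordinates continuous in $c$, converges coordinatewise to the solution of $\mathbf D(c)$ for every $c$ at which that solution exists and is unique.*

This applies, for example, to the maximizers of $g_c(y)-j^{-1}\|y\|^2_{\mathscr L^2}$. They form a maximizing sequence, and they depend continuously on $c$.

REMARK. The phenomenon is peculiar to $\mathscr L^1$. For $1<r\le\infty$, the maximum of $g_c$ over the nonnegative part of a ball in $R^{m_1}\times\mathscr L^r_{m_2}$ is attained by weak compactness, and it is Lipschitzian in $c$. The cost vectors admitting an optimal multiplier in $\mathscr L^r$ therefore form a $\mathbf\Sigma^0_2$ set, in every dimension.

We turn to individual problems given by formulas. Call a linear and discrete problem *explicit* if it has the following form. The scenario is a finite vector of independent variables $\xi_j$ with $\Pr(\xi_j=m)=2^{-m-1}$, $m\in N$. The first-stage data, including $c$, and the polytope $C_2$ are rational. Each second-stage coefficient is a quotient of integer polynomials in the $\xi_j$ and $2^{\xi_j}$.

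THEOREM 3. *There are algorithms which perform the following translations.*

(a) *An explicit problem satisfying the assumptions of §1 is converted into a sentence of first-order arithmetic which is true if and only if the dual supremum is attained.*

(b) *A sentence of first-order arithmetic is converted into an explicit problem, satisfying those assumptions, whose dual supremum is attained if and only if the sentence is true. A $\Pi^0_{k+1}$ sentence, $k\ge1$, requires only $2k+2$ first-stage variables, one recourse variable and three constraints.*

*Proof.* (a) The function $g_c$ is Lipschitzian in $y$, so $\phi(c)$ is its supremum over finitely supported rational multipliers. For rational $c$, each such value is a minimum, over the vertices of $C_1$, of convergent series of computable rationals. Hence $\phi$ is computable from $\emptyset''$ at rational points. In the proof of Theorem 2(a) we may take $X=\emptyset''$. The existence of a valid pair is then an arithmetical sentence, obtained effectively from the problem.

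(b) Apply Proposition 3 with $\alpha=\emptyset$, taking for $Q$ the set defined by the given sentence. Thus $Q$ is $2^N$ or is empty. It remains to express the data by formulas.

Write $a_{si}=(a_i^+-a_i^-)/(b+1)$, where $b+1$ is the least common denominator of the triple and $a_i^\pm\in N^d$ are the positive and negative parts of the numerators. The tuples $(s,b,(a_i^\pm)_i)$ form a computably enumerable set, with one tuple for each $s$.

Matiyasevich's single-fold theorem, in its form with powers of $2$ [9], effectively supplies an integer polynomial $\Delta$ in variables $\xi_j$ and $2^{\xi_j}$ with the following property. The first variables range over tuples. The equation $\Delta(\xi)=0$ has exactly one solution in the remaining variables if the tuple belongs to the set, and none otherwise.

Take $\xi$ as the scenario, with its geometric probability $\sigma_\xi$. Define $a_i(\xi)$ by the preceding quotient for every $\xi$, and put

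$$\nu_i(\xi)=\frac{\|a_i^+\|+\|a_i^-\|}{b+1}+\sigma_\xi .$$

Use (4.1) and (4.2), with the right side of (4.2) replaced by $2\Delta^2/(1+\Delta^2)$. This problem is explicit and strictly feasible, and its coefficients are bounded.

Where $\Delta\ne0$, the right side is at least $1$, so the constraints hold throughout $C_1\times C_2$. Setting their multipliers equal to zero cannot decrease the dual objective. For the remaining multipliers, that objective is (4.3) minus the constant $\sigma\{\Delta\neq0\}$. Proposition 3 completes the proof. ∎

For instance, there is an explicit problem with four first-stage variables which has an optimal $\mathscr L^1$ multiplier if and only if there are infinitely many twin primes. More generally, no sound, effectively axiomatized system of proof can certify attainment in all the explicit four-variable problems where it holds, since the true $\Pi^0_2$ sentences cannot be enumerated. These are worst-case results. They do not settle the decision problem for narrower classes, such as polynomial data with uniform distributions.

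**6. Extended recourse.** The upper bound in Theorem 2 rests on the fact that the scenarios interact through finitely many variables. We show that it fails completely when the first stage is followed by an infinite sequence of decisions.

Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on a finite set $E$. Consider the problem of minimizing

$$Mu-u'-c\cdot x_0\tag{6.1}$$

over $u\in[0,1]$, $u'\in[-1,1]$ and $x_t=x_t(\xi_1,\dots,\xi_t)\in[-1,1]^d$, $t\ge0$, subject to

$$G(\xi_t)x_{t-1}-H(\xi_t)x_t+u'b(\xi_t)\le u\mathbf 1,\qquad t=1,2,\dots.\tag{6.2}$$

Here $G(i)$ and $H(i)$ are matrices, and $b(i)$ is a vector. Taking $u=1$ and all other variables zero satisfies every inequality with margin $1$.

The multipliers are functions $y_t(\xi_1,\dots,\xi_t)\ge0$ whose $\mathscr L^1$ norms have a finite sum. For a nonempty word $w$ over $E$, put $\mu(w)=|E|^{-|w|}y_{|w|}(w)$. Set $p(\emptyset)=c$ and $p(wi)=H(i)^T\mu(wi)$. The dual objective is

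$$-\Big(\sum_{w,i}\|\mu(wi)\|-M\Big)^+-\Big|\sum_{w,i}b(i)\cdot\mu(wi)-1\Big|-\sum_w\Big\|p(w)-\sum_iG(i)^T\mu(wi)\Big\|.\tag{6.3}$$

THEOREM 4. *There is a single choice of $E$, $d$ and rational $G,H,b,M$ for which the set of $c$ such that (6.3) attains its supremum is analytic but not Borel. Its rational points form a $\Sigma^1_1$-complete set.*

*Proof.* Attainment means that some summable $\mu$ is at least as good as every finitely supported rational one. This is a $\Sigma^1_1$ condition, so only the lower bounds need proof.

Take a nondeterministic Turing machine which reads an input $\alpha=1^e0\beta$ and guesses, entry by entry, an infinite branch of the $e$th tree on $N$ primitive recursive in $\beta$. It gives a *signal* after verifying each entry. At the outset it may instead guess an integer $j$ and give just $j$ signals. Thus every input has runs with arbitrarily many signals. Let $Q$ be the set of inputs having a run with infinitely many signals. By the completeness of the set of ill-founded trees [11, §27], [22], $Q$ is not Borel, and $\{e\mid1^e000\cdots\in Q\}$ is $\Sigma^1_1$-complete.

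We simulate this machine using finitely many states and four registers $\tau_1,\dots,\tau_4\in[0,1]$. An *instruction* specifies an initial and a final state, a closed rational interval in which each register must lie, and a rational affine update of each register. It also carries a factor $\gamma\in\{\frac12,2\}$, and it may be *marked*.

Three registers hold binary stacks, encoded by the function $\tau$ of §4. One stack contains the input and two contain the work tape. Pushing a digit $a$ is the update $\tau\mapsto(\tau+2a)/3$. Popping $a$ is the inverse update, allowed on $[2a/3,(2a+1)/3]$. Each instruction of this simulation has $\gamma=\frac12$ and also halves $\tau_4$, which starts at $1$.

At a signal the simulation is suspended. As long as $\tau_4\le\frac12$, an instruction with $\gamma=2$ doubles $\tau_4$. When $\tau_4=1$, a marked instruction with $\gamma=\frac12$ resumes the simulation without changing the registers.

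The *weight* $W(w)$ of a finite run $w$ is the product of its factors. After $j$ marked instructions it equals $2^{-j}\tau_4$. Hence the weight just after the $j$th marked instruction is $2^{-j}$, and the successive weights along any run sum to at most $8$.

We now define the matrices. The space $R^d$ has one block $R^9$ for each state, and a *checking block* $(R^3)^4$. A configuration is represented by the vector $\kappa=(1,\tau_1,\tau_1^2,\dots,\tau_4,\tau_4^2)$ in the block of its state. Write a general vector in a state block as $(m,m_1,m_1',\dots,m_4,m_4')$. Let $c(\alpha)$ represent the initial configuration. It is continuous in $\alpha$, and rational for $\alpha=1^e000\cdots$.

The set $E$ consists of the instructions and one further letter $0$. To each letter $i$ we attach a rational polyhedral cone $K_i$, a linear map $\Lambda_i$ and a linear functional $\lambda_i$.

For an instruction $i$, the cone $K_i$ lies in the block of its initial state. It is defined by $m\ge0$, $0\le m_l'\le m$, and the requirement that $m_l$ lie in $m$ times the $l$th prescribed interval. The affine updates act linearly on $(1,\tau_l,\tau_l^2)$. The state component of $\Lambda_i$ is $\gamma$ times this action, with values in the block of the final state. Its checking component consists of the four triples

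$$(m+m_l',\ m-m_l',\ 2m_l).\tag{6.4}$$

Put $\lambda_i=\gamma m$ if $i$ is marked, and $\lambda_i=0$ otherwise.

The cone $K_0$ lies in the checking block. It requires $|k_1|,|k_2|\le k_0$ of each triple $(k_0,k_1,k_2)$. The map $\Lambda_0$ rotates each pair $(k_1,k_2)$ through the angle $\arccos\frac35$, and then halves the triple. Put $\lambda_0=0$.

Let the rows of $G(i)$ be rational generators of $K_i$, repeated if necessary so that all letters have equally many. Let the rows of $H(i)$ and the entries of $b(i)$ be their images under $\Lambda_i$ and $\lambda_i$. In terms of the vectors $q(wi)=G(i)^T\mu(wi)\in K_i$, the last two terms of (6.3) vanish exactly when

$$p(w)=\sum_iq(wi),\qquad\sum_{w,i}\lambda_i(q(wi))=1,\qquad\text{where }p(wi)=\Lambda_iq(wi).\tag{6.5}$$

Given a run, let $q(wi)=W(w)\kappa(w)$ whenever $wi$ is an initial segment of it, where $\kappa(w)$ is the configuration reached by $w$. The triples (6.4) then lie in the circular cone $k_0\ge(k_1^2+k_2^2)^{1/2}$. They can be passed along the words $wi0,wi00,\dots$, with geometrically decreasing norms. Set all other vectors $q$ equal to zero.

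Every element of a finitely generated cone has a representation whose coefficients are bounded by a fixed multiple of its norm. We thus obtain $\mu$ with total norm bounded independently of the run. Choose an integer $M$ above this bound. A run cut off after its $j$th marked instruction gives (6.3) the value $-O(2^{-j})$. So the supremum is $0$ for every $c(\alpha)$. A run with infinitely many signals attains it.

Conversely, suppose (6.3) vanishes for $c=c(\alpha)$. Only the letter $0$ can absorb a checking component. All the iterated rotations of each triple (6.4) must therefore satisfy $|k_1|\le k_0$. The angle is an irrational multiple of $\pi$, so the triple lies in the circular cone. Thus every $q(wi)$ with $i\ne0$ satisfies $m_l^2\le mm_l'$.

Suppose the state component of $p(w)$ is $\rho(w)\kappa$, where $\rho(w)\geq0$ and $\kappa$ has registers $\tau_l$. Since every $m$ is nonnegative, the nonzero $q(wi)$, $i\ne0$, lie in the same state block. For these vectors the numbers

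$$m_l'-2\tau_lm_l+\tau_l^2m$$

are nonnegative, and by (6.5) they sum to zero. Each is therefore zero. Together with $m_l^2\le mm_l'$, this forces $m_l=\tau_lm$ and $m_l'=\tau_l^2m$. Hence each such $q(wi)$ is a positive multiple of $\kappa$, and the instruction $i$ is applicable.

By induction, nonzero state components occur only at words $w$ which are runs, and they have the form $\rho(w)\kappa(w)$. The numbers $\eta(w)=\rho(w)/W(w)$ satisfy $\eta(\emptyset)=1$ and $\eta(w)=\sum_{i\ne0}\eta(wi)$. They define a probability measure $\eta$ on infinite runs. If $\ell$ denotes the number of signals in a run, the second equation of (6.5) reads

$$\int(1-2^{-\ell})\,d\eta=1 .$$

Thus $\ell=\infty$ almost surely, and $\alpha\in Q$. The supremum is attained at $c(\alpha)$ exactly when $\alpha\in Q$, which proves both lower bounds. ∎

COROLLARY. *There is a strictly feasible two-stage linear program, with bounded decisions and countably many scenarios, whose recourse is divided between two agents with different observations and whose attainment set is not Borel.*

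*Proof.* Let the scenario be a nonempty word $w$, with probability $(2|E|)^{-|w|}$. The first-stage decision is $(u,u',x_0)$. One agent observes the longest initial segment of $w$ of even length, and the other observes the longest of odd length. Each chooses the vector $x_t$ belonging to the observed segment, with $x_0$ used for the empty segment. In scenario $w$, impose the constraint (6.2) which links $w$ to its predecessor. If $\mu(w)$ now denotes the multiplier at $w$ times its probability, the dual objective is again (6.3). ∎
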